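# LOCALLY RATE-OPTIMAL MAXIMUM LIKELIHOOD EMPIRICAL BAYES ESTIMATION AT EVERY PRIOR UNDER LAPLACE-TYPE ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical Bayes (EB) estimation of a location parameter is studied when the error is a finite linear combination of independent exponential variables with coefficients of both signs, for example a double-exponential variable. No assumption is made on the prior. The smallest posterior risk attainable at a point $y$, uniformly over the priors that $n$ observations cannot reliably distinguish from a given one, is found explicitly up to constant factors. The EB estimator based on the nonparametric maximum likelihood estimator, truncated at a level that does not depend on the prior, is shown to attain this risk with no logarithmic loss. The constants depend only on the error density, and the result holds for every prior and every $y$ at which the marginal density exceeds a multiple of $n^{-1}\ln\ln n$. The proof shows that the fitted marginal distribution satisfies, on every interval, a Bernstein-type inequality of the same form as the empirical distribution does.

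*Key words and phrases*: Empirical Bayes estimation, nonparametric maximum likelihood, local adaptivity, local minimax risk, Marshall's lemma.

## 1. Introduction

Let $X_i=\Theta_i+\varepsilon_i$, $i=1,\dots,n+1$, where all the $\Theta_i$ and $\varepsilon_i$ are independent, the $\Theta_i$ have an unknown distribution $G$, and the errors have a known density $q$. Only the $X_i$ are seen, and $\Theta_{n+1}$ is to be estimated when $X_{n+1}=y$. Put

$$p(y)=\int q(y-\theta)\,dG(\theta),\qquad \Phi(y)=\int (y-\theta)q(y-\theta)\,dG(\theta).$$

Under squared loss the Bayes estimator is $\beta(y)=y-\Phi(y)/p(y)$. An EB estimator $T(y)=T(y;X_1,\dots,X_n)$ is judged by its excess posterior and prior risks

$$R_n(y;T,G)=\boldsymbol E\,(T(y)-\beta(y))^2,\qquad R_n(T,G)=\int R_n(y;T,G)\,p(y)\,dy. \tag{1.1}$$

We omit the word "excess" from now on.

When $q$ has finite smoothness, $\beta$ inherits the irregularities of the prior, and the difficulty of the problem varies with $y$. Pensky (2002) therefore sought estimators that adapt locally. For piecewise smooth priors she showed that wavelet thresholding adjusts to the smoothness at $y$, at the cost of a logarithmic factor. Benhaddou and Pensky (2013) continued this work in a minimax setting. These results concern smoothness classes. They do not say how well $\beta(y)$ can be estimated at a given prior, which may have atoms, gaps, singular parts or heavy tails, or whether one estimator can do that well at all priors.

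The natural candidate is the Bayes rule of the nonparametric maximum likelihood estimator (NPMLE) of Kiefer and Wolfowitz (1956). Much of its theory concerns integrated risks with normal errors (Jiang and Zhang (2009), Chen and Wu (2026)). Zhang and Volgushev (2026) proved adaptation to finitely discrete priors in normal and Poisson mixtures. A recent preprint (arXiv:2612.29396) gives bounds for the NPMLE on intervals, uniformly over mixing distributions, from which global Hellinger rates follow up to logarithmic factors. For double-exponential errors, rates for estimating the prior were obtained by Scricciolo (2018) and Xiong *et al.* (2026).

The present paper answers both questions for the errors described in (2.1) below. Our benchmark is the minimax posterior risk over

$$\mathcal U_n(G)=\Big\{G_1:\ \int(\sqrt{p_1}-\sqrt p)^2\,dx\le 1/n\Big\},\qquad p_1=q*G_1. \tag{1.2}$$

We compute it up to constants and show that the truncated NPMLE rule attains it whenever $np(y)\ge C\ln\ln n$.

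Benchmarks of this kind come from Donoho and Liu (1991) and from Cai and Low (2015), who built an estimator attaining one in convex regression. Cator (2011) proved a related optimality property of monotone least squares. Our main tool is a local, probabilistic counterpart of the lemma of Marshall (1970) for monotone densities, which Dümbgen *et al.* (2007) extended to convex least squares. We know of no earlier pointwise result of this type for an EB estimator of a location parameter.

## 2. Construction of the estimator and of the local rate

We assume throughout that $q$ is the density of

$$a_1E_1+\dots+a_kE_k, \tag{2.1}$$

where the $E_j$ are independent standard exponential variables and the $a_j$ are nonzero real numbers, *not all of the same sign*. Thus $k\ge2$, and the Fourier transform of $q$ decreases like $|\omega|^{-k}$. The class contains the symmetric and asymmetric double-exponential densities, their convolutions, and the differences of gamma variables with integer shapes. The letters $c$ and $C$ denote positive constants that depend only on $q$, unless stated otherwise. We write $A\asymp B$ if $cB\le A\le CB$.

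Let $\hat G$ be any measurably chosen maximizer of $\sum_{i\le n}\ln (q*G_1)(X_i)$ over all distributions $G_1$ on the line. Let $\hat p$, $\hat\Phi$ and $\hat\beta_n$ be the functions $p$, $\Phi$ and $\beta$ computed from $\hat G$.

To obtain finite expectations without moment conditions, we truncate. The posterior mean of $e^{c|y-\theta|}$ is at most $C/p(y)$. By Jensen's inequality there is therefore a constant $K=K(q)$ such that $|y-\beta(y)|\le L_n=K\ln n$ whenever $n\ge16$ and $np(y)\ge1$. Let $\beta_n^*(y)$ be the point of $[y-L_n,y+L_n]$ nearest to $\hat\beta_n(y)$.

Now put $m=\lceil k/2\rceil$ and

$$B(y,h)=h^{k+1-2m}\min_{t_1,\dots,t_{m-1}}\int_{[y-h,y+h]}\ \prod_{i=1}^{m-1}(\theta-t_i)^2\,dG(\theta), \tag{2.2}$$

an empty product being 1. This nondecreasing function of $h$ measures how far $G$ is, near $y$, from having fewer than $m$ support points. The local bandwidth and the local rate are

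$$h_n(y)=\min\big(1,\ \inf\{h>0:\ nhB^2(y,h)\ge p(y)\}\big), \tag{2.3}$$

$$r_n(y;G)=\frac1{np(y)}\left(1+\frac{(y-\beta(y))^2}{h_n(y)}\right). \tag{2.4}$$

Neither is used in computing the estimator.

## 3. Upper and lower bounds for the risks

Let $P$ and $\hat P$ be the distributions with densities $p$ and $\hat p$. All statements of this section are proved in the Appendix.

THEOREM 1. *For every prior $G$, every $n\ge1$, every $t\ge1$ and every interval $J$, bounded or not, with probability at least $1-Ce^{-t}$,*

$$\sup_{I\subset J}|\hat P(I)-P(I)|\le C\left(\sqrt{\frac{tP(J)}n}+\frac tn\right), \tag{3.1}$$

*where the supremum is over subintervals of $J$.*

For $J=(-\infty,\infty)$ this is a Dvoretzky–Kiefer–Wolfowitz inequality for the NPMLE, valid for all priors.

THEOREM 2. *For every $G$, $y$ and $n$, and for $1\le t\le c\,np(y)$, with probability at least $1-Ce^{-t}$,*

$$(\hat p(y)-p(y))^2\le \frac{Ct\,p(y)}{nh_n(y)},\qquad (\hat\beta_n(y)-\beta(y))^2\le Ct\,r_n(y;G). \tag{3.2}$$

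*If $n\ge16$ and $np(y)\ge1$, then*

$$R_n(y;\beta_n^*,G)\le C\,r_n(y;G)+C(\ln n)^2e^{-cnp(y)}. \tag{3.3}$$

THEOREM 3. *If $np(y)\ge C$, there is $G_1\in\mathcal U_n(G)$ such that every estimator has posterior risk at least $c\,r_n(y;G)$ under $G$ or under $G_1$. If $n\ge16$ and $np(y)\ge C\ln\ln n$, then*

$$c\,r_n(y;G)\le\inf_T\sup_{G_1\in\mathcal U_n(G)}R_n(y;T,G_1)\le\sup_{G_1\in\mathcal U_n(G)}R_n(y;\beta_n^*,G_1)\le C\,r_n(y;G). \tag{3.4}$$

COROLLARY 1. *Let $G$ be supported in $[-M,M]$ and let $n\ge16$. With a constant $C_M$ depending on $q$ and $M$,*

$$R_n(\beta_n^*,G)\le\frac{C_M}{n}\left(\int_{-M-1}^{M+1}\frac{dy}{h_n(y)}+(\ln n)^3\right). \tag{3.5}$$

*If the support can be covered by $O(h^{-d})$ intervals of length $h$ as $h\to0$, where $0<d\le1$, then*

$$R_n(\beta_n^*,G)=O\big(n^{-(2k-1+d)/(2k-1+2d)}\big).$$

*In particular, the prior risk is $O(n^{-2k/(2k+1)})$ for every prior with bounded support.*

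## 4. Examples

*Example 1. Double-exponential errors.* Here $k=2$ and $B(y,h)=h\,G[y-h,y+h]$. Fix $G$ and a point $y$ with $\beta(y)\ne y$. Formula (2.4) gives the following orders.

| Behavior of the prior at $y$ | Order of $r_n(y;G)$ |
|---|---|
| an atom | $n^{-2/3}$ |
| $G[y-h,y+h]$ of order $h^d$, $d>0$ | $n^{-(2+2d)/(3+2d)}$ |
| a jump of the density (so $d=1$) | $n^{-4/5}$ |
| $y$ outside the support | $n^{-1}$ |

If $\beta(y)=y$, the order is $n^{-1}$ however irregular the prior is.

At a jump, the bound of Pensky (2002, Example 2) is $(n^{-1}\ln n)^{4/5}$, so the logarithm can be removed. Her bounds for the prior risk are never of smaller order than $n^{-1/2}$. Corollary 1 gives $n^{-4/5}$ for all priors with bounded support.

*Example 2. The sum of two double-exponential errors.* Here $q(x)=(1+|x|)e^{-|x|}/4$, $k=4$ and $m=2$. An isolated atom now costs nothing, since $B(y,h)=0$ for small $h$. Every finitely discrete prior thus has posterior risk $O(n^{-1})$ at every fixed point.

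The bounds are uniform in $G$, so they also describe atoms that merge as $n$ grows. Let $G$ put mass $1/3$ at each of $y$, $y+\epsilon$ and $y+2$, where $0<\epsilon\le1/2$. Then $B(y,h)=0$ for $h<\epsilon$ and $B(y,h)=h\epsilon^2/6$ for $\epsilon\le h\le1$. Hence

$$r_n(y;G)\asymp n^{-1}\max\big(1,\ \min\{\epsilon^{-1},(n\epsilon^4)^{1/3}\}\big).$$

The rate is parametric for fixed $\epsilon$ and for $\epsilon\le n^{-1/4}$. It is worst, of order $n^{-6/7}$, when $\epsilon\asymp n^{-1/7}$.

## 5. Discussion

Under (2.1), a single estimator with no bandwidth or threshold attains the local minimax posterior risk at every prior, up to a constant and on the range stated in Theorem 3. The part of the prior at distance more than 1 from $y$ enters the bound only through $p(y)$ and $\beta(y)$. In particular, distant irregularities cannot slow the rate at $y$.

Theorem 3 does not say that no estimator is better at a particular prior. Where the prior has a very smooth positive density and $\beta(y)\ne y$, the wavelet estimator of Pensky (2002) can converge faster than $r_n(y;G)$. The theorem shows that any such gain is lost at another prior in $\mathcal U_n(G)$.

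The proof uses two properties of $q$: convolution with $q$ is inverted by a differential operator, and all mixtures have bounded logarithmic derivatives. The first fails for gamma errors of non-integer shape, and the second for one-sided errors. Neither case is covered here. No attempt has been made to optimize the constants.

## 6. Appendix

For an interval $J$ and a signed measure $\mu$, put $\|\mu\|_J=\sup_{I\subset J}|\mu(I)|$. A function is identified with the measure of which it is the density. Let $V_J(f)$ be the sum of $\sup_J|f|$ and the variation of $f$ on $J$. We repeatedly use

$$\Big|\int_Jf\,d\mu\Big|\le V_J(f)\,\|\mu\|_J.$$

The interval with the same center as $J$ and twice its length is denoted by $2J$.

Let $D=d/dx$, $\mathcal L=\prod_j(1+a_jD)$ and $\mathcal L^*=\prod_j(1-a_jD)$. Then $\mathcal L(q*\nu)=\nu$ for every finite signed measure $\nu$. The density $q$ is positive and belongs to $C^{k-2}$. On each half-line it is a sum of real exponentials with polynomial coefficients, so $|q^{(r)}|\le C_rq$ away from the origin. Derivatives of order $k-1$ are taken right-continuous.

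Put $\lambda_\pm=1/\max_j(\pm a_j)$ and $\lambda=\max(\lambda_+,\lambda_-)$. Let $\varrho(x)=e^{-\lambda_+x}$ for $x\ge0$ and $\varrho(x)=e^{\lambda_-x}$ for $x\le0$. Every mixture $f$ of translates of $q$ satisfies $(1+a_jD)f\ge0$ for each $j$. Therefore

$$|f^{(r)}|\le Cf\quad(r\le k-1),\qquad |f'|\le\lambda f,\qquad f(x')\ge\varrho(x'-x)f(x). \tag{6.1}$$

In particular, $f$ changes by a bounded factor on intervals of bounded length. Since $q(x)\le C(1+|x|)^k\varrho(x)$, we also have

$$q(x'-x)+\varrho(x'-x)\le Ce^{-c|x'-x|}\sqrt{f(x')/f(x)}. \tag{6.2}$$

Fourier transformation gives $xq(x)=(\kappa*q)(x)$, where $\kappa(x)=\sum_j\operatorname{sign}(a_j)e^{-x/a_j}I(x/a_j>0)$. Let $G+\nu$ be a nonzero positive measure with Bayes rule $\beta_1$, and put $v=q*\nu$ and $b=y-\beta(y)$. Then

$$\beta_1(y)-\beta(y)=\frac{\Lambda(\nu)}{p(y)+v(y)},\qquad \Lambda(\nu)=\int(\theta-\beta(y))q(y-\theta)\,d\nu(\theta)=b\,v(y)-(\kappa*v)(y). \tag{6.3}$$

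The first lemma uses squared polynomials as test functions, as in the classical theory of moments (Karlin and Studden (1966)).

LEMMA 1. *Let $v=q*\nu$, let $J$ be a closed interval of length $\ell\le1$, and let $t_1,\dots,t_{m-1}\in2J$. Denote the negative part of $\nu$ by $\nu^-$, and put*

$$S=\ell^{-1}\|v\|_{2J},\qquad \Gamma=\ell^{k+1-2m}\int_{2J}\prod_i(\theta-t_i)^2\,d\nu^-(\theta).$$

(i) *$V_J(v)\le C(S+\Gamma)$.*

(ii) *There is $\ell_1=\ell_1(q)\in(0,1]$ such that $V_J(v)\le C\Gamma$ if $\ell\le\ell_1$ and $v$ vanishes outside $J$.*

(iii) *If $\nu\ge0$ on $2J$, then $\ell^r|v^{(r)}|\le CS$ on $J$ for $r\le k-1$.*

PROOF. Rescale $J$ to unit length and multiply the image of $\nu$ by $\ell^{k-1}$. The equation becomes $\mathcal L_\ell v=\nu$, where $\mathcal L_\ell=\prod_j(\ell+a_jD)$ has bounded coefficients and a fixed leading coefficient. Now $S=\|v\|_{2J}$ and $\Gamma=\int_{2J}\Omega\,d\nu^-$, with $\Omega(\theta)=\prod_i(\theta-t_i)^2$ of degree $2m-2\le k-1$.

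Fix a smooth function $0\le\eta\le1$, supported in $2J$ and equal to 1 near $J$. For a polynomial $\pi$ of degree less than $k$,

$$\Big|\int\eta\pi\,d\nu\Big|=\Big|\int v\,\mathcal L_\ell^*(\eta\pi)\,dx\Big|\le CS\sup_{2J}|\pi|. \tag{6.4}$$

Taking $\pi=\Omega$ gives $\int\eta\Omega\,d|\nu|\le CS+2\Gamma$.

Let $g$ have norm at most 1 in $C^{k-1}(2J)$. Let $\pi$ be its Hermite interpolant at the doubled nodes $t_i$, with $\pi=0$ if $m=1$. Newton's formula gives $|\pi|\le C$ and $|g-\pi|\le C\Omega$ on $2J$, wherever the nodes lie. Hence

$$\Big|\int\eta g\,d\nu\Big|\le C(S+\Gamma). \tag{6.5}$$

Take a smooth $\varphi$ supported inside $J$ with $|\varphi|\le1$. Solve $\mathcal L_\ell^*g_0=\varphi$ with $g_0=0$ to the left of $J$, and put $g=g_0'$. Then $g$ is bounded in $C^{k-1}(2J)$ and solves the homogeneous equation outside $J$. It follows that $\mathcal L_\ell^*(\eta g)=\varphi'+R$, where $R$ vanishes on $J$ and $V_{2J}(R)\le C$. By (6.5), $|\int v\varphi'|\le C(S+\Gamma)$, which bounds the variation of $v$ on $J$. The mean of $v$ on $J$ is at most $S$ in absolute value, and (i) follows.

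In case (ii), $\int vR=0$. Also $|\mathcal L_\ell^*\pi|\le C\ell\sup_{2J}|\pi|$ on $J$, because $D^k\pi=0$. The argument therefore works with $\ell\sup|v|$ in place of $S$. Since $\sup|v|$ is at most the variation of $v$, this term is absorbed when $\ell$ is small.

In case (iii), (6.4) with $\pi=1$ bounds the mass of $\nu$ near $J$ by $CS$. So the equation has a particular solution whose derivatives up to order $k-1$ are bounded by $CS$. The remainder solves the homogeneous equation and has norm $\|\cdot\|_J$ at most $CS$. On the $k$-dimensional space of such solutions this norm is equivalent to the $C^{k-1}$ norm, uniformly in $\ell\in[0,1]$. ∎

We now fix the sample and prepare the main estimate. Let $P_n$ be the empirical measure, and put

$$\xi=P_n-P,\quad u=\hat p-p,\quad \bar p=\hat p+p,\quad \phi=u/\bar p,$$

$$dw=dx-\frac{dP_n}{\hat p}=\frac{u\,dx-d\xi}{\hat p},\qquad H(\theta)=\int q(x-\theta)\,dw(x).$$

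Then $\mathcal L^*H=w$. The conditions for a maximum of the likelihood (Lindsay (1983)) state that

$$H\ge0,\qquad H=0\ \text{ on }\operatorname{supp}\hat G. \tag{6.6}$$

On each interval free of observations, $H$ is a nonzero exponential polynomial with real exponents, so $\operatorname{supp}\hat G$ is finite. Since $q$ is positive and continuous, $H\ge0$ implies

$$|w|(I)\le C\qquad\text{for intervals with }|I|\le1. \tag{6.7}$$

Thus $H,\dots,H^{(k-1)}$ are bounded.

Write $\mathcal L=\sum_rl_rD^r$ and define

$$W[f]=\sum_{r+r'\le k-1}(-1)^{r'+1}l_{r+r'+1}\,f^{(r)}H^{(r')}.$$

Lagrange's identity says that $dW[f]=f\,\mathcal L^*H-H\,\mathcal Lf$ as measures. With (6.6) it gives

$$dW[u]=u\,dw+H\,dG\ge u\,dw,\qquad W[\hat p](x)=(\hat P-P_n)(-\infty,x]. \tag{6.8}$$

Let $d(x)$ be the smallest radius of a closed interval centered at $x$ that contains $m$ support points of $\hat G$, with $d=\infty$ if there are fewer than $m$. Fix $\tau>0$ and a small constant $\ell_0=\ell_0(q)\le\min(1,1/(4\lambda))$. Put

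$$\delta(x)=\min\big\{\ell_0,\ \max\big(d(x),\ \tau/p(x),\ 2\ell_0|\phi(x)|\big)\big\},\qquad s(x)=\int_0^x\frac{dz}{\delta(z)}.$$

By (6.1), $|\phi'|\le\lambda$, and $\delta$ is Lipschitz with constant 1. Hence $|\ln\delta(x)-\ln\delta(x')|\le|s(x)-s(x')|$.

Define $x_i$ by $s(x_i)=i/20$ for integers $i$, and write $\delta_i=\delta(x_i)$ and $\bar p_i=\bar p(x_i)$. Choose $z_i$ in the left half of $[x_i,x_{i+1}]$. If $d(x_i)\ge\delta_i$, fewer than $m$ support points lie at distance less than $\delta_i$ from $x_i$, and we choose $z_i$ at distance at least $c\delta_i$ from the support. The cells $I_i=(z_i,z_{i+1}]$ partition the line, with $|I_i|\asymp\delta_i$ and $I_i\subset[x_i,x_i+\delta_i/8]$. Finally, put

$$N(I)=1+\frac{\|\xi\|_I}{\sqrt{\tau(P(I)+\tau)}}.$$

The next lemma is deterministic. It is an energy decay estimate of the Saint-Venant type (Toupin (1965)). The double zeros of $H$ are used as in the theory of $k$-monotone densities (Balabdaoui and Wellner (2007)). The choice $m=\lceil k/2\rceil$ is essential: near fewer than $m$ support points Lemma 1 controls $u$, and near $m$ of them Rolle's theorem controls $H$.

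LEMMA 2. *There is $\gamma=\gamma(q)>0$ with the following property. For $x\in I_{i_0}$ put $T_0=\tau\sum_ie^{-\gamma|i-i_0|}N^2(I_i)$. Then*

$$|u(x)|\le C\sqrt{\bar p(x)T_0/\delta(x)},\qquad |(\hat P-P_n)(-\infty,x]|\le C\sqrt{\bar p(x)\delta(x)T_0}. \tag{6.9}$$

PROOF. Put

$$e_i=\int_{I_i}\frac{u^2}{\bar p}\,dx,\quad \mathcal E_i=\tau+\sum_{|j-i|\le20}e_j,\quad N_i=N(I_i),\quad A_i=\sqrt{e_i}+N_i\sqrt\tau .$$

We shall use the inequality $\bar p\le4p+4u^2/\bar p$, which follows by separating the cases $\hat p\le3p$ and $\hat p>3p$.

(i) *Regularity of $u$.* We claim that

$$V_{I_i}(u)+\max_{r\le k-1}\delta_i^r|u^{(r)}(z_i)|\le C\sqrt{\bar p_i\mathcal E_i/\delta_i}. \tag{6.10}$$

By the definition of $\delta$, one of three cases occurs.

First suppose that $d(x_i)\ge\delta_i$, and take $J=[x_i-\delta_i/4,x_i+\delta_i/4]$. Apply Lemma 1(i) to $\nu=G-\hat G$, with all support points of $\hat G$ in $2J$ among the nodes. Then $\Gamma=0$. The cells with $|j-i|\le20$ cover $2J$, so $\|u\|_{2J}\le C\sqrt{\delta_i\bar p_i\mathcal E_i}$ by Cauchy's inequality. This bounds $V_{I_i}(u)$. Lemma 1(iii), on an interval of length $c\delta_i$ around $z_i$, bounds the derivatives.

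Next suppose that $\tau/p(x_i)\ge\delta_i$. Then $\delta_i\bar p_i\le C(\tau+e_i)$, and (6.10) follows from $|u^{(r)}|\le C\bar p$.

Finally, suppose that $2\ell_0|\phi(x_i)|\ge\delta_i$. Then $|\phi|\asymp|\phi(x_i)|$ on $I_i$, so $e_i\asymp\delta_i\bar p_i\phi^2(x_i)$. Both $|u|$ and $\delta_i|u^{(r)}|$ are at most $C\bar p_i|\phi(x_i)|$ on the closure of $I_i$. This again gives (6.10).

(ii) *A lower bound for $\int u\,dw$.* Let $\psi=\min(p/\hat p,3)-1$. Then

$$u\,dw=u\,dx+(p/\hat p-1)\,dP_n\ge(u+\psi p)\,dx+\psi\,d\xi .$$

The function $u+\psi p$ equals $u^2/\hat p$ or $\bar p$, so it is at least $u^2/\bar p$. Moreover, $\psi$ is a Lipschitz function of $\phi$ that vanishes at $\phi=0$. By (6.1) and (6.10),

$$V_{I_i}(\psi)\le C\min\big(1,\sqrt{\mathcal E_i/(\delta_i\bar p_i)}\big).$$

Since $\|\xi\|_{I_i}\le CN_i(\sqrt{\tau\delta_i\bar p_i}+\tau)$, we obtain

$$\int_{I_i}u\,dw\ge e_i-CN_i\sqrt{\tau\mathcal E_i}. \tag{6.11}$$

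(iii) *The size of $w$.* We have

$$\|w\|_{I_i}\le C\sqrt{\delta_i/\bar p_i}\;A_i. \tag{6.12}$$

Indeed, if $\tau/p(x_i)<\ell_0$ and $|\phi(x_i)|<1/2$, then $\hat p\asymp\bar p_i$ on $I_i$ and $P(I_i)+\tau\le C\delta_i\bar p_i$. The bound then follows from $dw=(u\,dx-d\xi)/\hat p$. Otherwise $\delta_i=\ell_0$ and $\bar p_i\le C(\tau+e_i)$, and it follows from (6.7).

(iv) *The size of $H$.* We claim that, for $x$ in the closure of $I_i$ and $r\le k-1$,

$$|H^{(r)}(x)|\le C\delta_i^{k-1-r}\sqrt{\delta_i/\bar p_i}\,\sum_je^{-c|i-j|}A_j. \tag{6.13}$$

Suppose first that $\delta(x)<\ell_0$. Then $J=[x-\delta(x),x+\delta(x)]$ contains $m$ zeros of the nonnegative function $H$. If $k\ge3$, they are double, and $H'$ has at least $2m-1\ge k-1$ distinct zeros in $J$. By Rolle's theorem, each of $H,\dots,H^{(k-2)}$ vanishes somewhere in $J$, and $H^{(k-1)}$ takes a nonpositive and a nonnegative value there. If $k=2$, the same holds with the two one-sided derivatives at a zero.

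Let $M_r$ be the supremum of $|H^{(r)}|$ on $J$, including one-sided limits. Then $M_r\le2\delta(x)M_{r+1}$ for $r\le k-2$. Integrating $\mathcal L^*H=w$ gives

$$M_{k-1}\le C\|w\|_J+C\delta(x)\sum_{r\le k-1}M_r .$$

If $\ell_0$ is small enough, it follows that $M_r\le C\delta(x)^{k-1-r}\|w\|_J$.

The cells meeting $J$ shrink geometrically. Indeed, let $x'\in J$ and let $z$ lie between $x$ and $x'$. The Lipschitz property gives $\delta(z)\ge|z-x'|$ and $\delta(z)\ge\delta(x')-|z-x'|$, so that $3\delta(z)\ge\delta(x')+|z-x'|$. Therefore

$$|s(x')-s(x)|\le3\ln\big(3\delta(x)/\delta(x')\big).$$

Thus $\delta_j\le C\delta_ie^{-c|i-j|}$ whenever $I_j$ meets $J$. Summing (6.12) over these cells proves (6.13).

Now suppose that $\delta(x)=\ell_0$. Let $(x_-,x_+)$ be the largest interval around $x$ on which $\delta>\ell_0/2$. It may be unbounded. By Green's formula, $H^{(r)}(x)$ equals

$$(-1)^r\int_{(x_-,x_+]}q^{(r)}(z-x)\,dw(z)$$

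plus a fixed linear combination of the products $q^{(r')}(x_\pm-x)H^{(r'')}(x_\pm)$, with $r''\le k-1$, at the finite endpoints.

The cells meeting this interval have lengths of order 1. The contribution of $I_j$ to the integral is at most $Cq(x_j-x)\|w\|_{I_j}$, which by (6.2) and (6.12) is at most $C\bar p_i^{-1/2}e^{-c|i-j|}A_j$. At a finite endpoint, (6.13) has already been proved. By (6.2), the boundary terms then satisfy (6.13) with a smaller $c$. This proves the claim.

(v) *Summation.* By (6.10) and (6.13),

$$|W[u](z_i)|\le C\sqrt{\mathcal E_i}\,\sum_je^{-c|i-j|}A_j.$$

Put $\chi_i=e^{-\gamma|i-i_0|}$ and $T=\sum_i\chi_iA_i^2$. This sum is finite because the $A_i$ are bounded. For all sufficiently small $\gamma$, with $C$ independent of $\gamma$,

$$\sum_i\chi_i\mathcal E_i\le CT,\qquad\sum_i\chi_i\Big(\sum_je^{-c|i-j|}A_j\Big)^2\le CT. \tag{6.14}$$

The function $W[u]$ is bounded, so (6.8) and summation by parts give

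$$\sum_i\chi_i\int_{I_i}u\,dw\le\sum_i(\chi_{i-1}-\chi_i)W[u](z_i)\le C\gamma T.$$

Combining this with (6.11), we find

$$T/2-T_0\le\sum_i\chi_ie_i\le C\gamma T+C\sqrt{TT_0}.$$

For a small fixed $\gamma$ this yields $T\le CT_0$.

The first inequality in (6.9) now follows from (6.10) and (6.14). By (6.8) and (6.1), $|(\hat P-P_n)(-\infty,x]|\le C\bar p(x)\max_{r\le k-1}|H^{(r)}(x)|$. So the second follows from (6.13) and (6.14). ∎

The last lemma supplies the alternatives for the lower bound.

LEMMA 3. *Let $4h\le\ell_1$, let $J=[y-2h,y+2h]$, and let $G_h$ be the restriction of $G$ to $[y-h,y+h]$. There is a positive measure $Q$ on $J$ such that $v_0=q*(Q-G_h)$ vanishes outside $J$ and*

$$cB(y,h)\le|v_0(y)|\le\sup|v_0|\le CB(y,h).$$

PROOF. Let $\mathcal N$ be the kernel of $\mathcal L^*$. Let $\mathcal Q$ be the set of positive measures on $J$ that agree with $G_h$ on $\mathcal N$. For $x\notin J$, the function $q(x-\cdot)$ coincides on $J$ with a member of $\mathcal N$. So for every $Q\in\mathcal Q$ the function $v_0$ vanishes outside $J$, and Lemma 1(ii) gives the upper bound.

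Put $g=q(y-\cdot)$. Since $\mathcal N$ contains a positive function, the Hahn–Banach theorem gives

$$\max_{\mathcal Q}\int g\,dQ-\min_{\mathcal Q}\int g\,dQ=\inf\int(\pi_+-\pi_-)\,dG_h, \tag{6.15}$$

where the infimum is over $\pi_\pm\in\mathcal N$ with $\pi_-\le g\le\pi_+$ on $J$.

Let $\pi=\pi_+-\pi_-$. The distribution $\mathcal L^*(g-\pi_-)$ is the unit mass at $y$. Testing it against a bump function of width $h$ shows that $\sup_J\pi\ge\sup_J(g-\pi_-)\ge ch^{k-1}$. We claim that, for some real $t_1,\dots,t_{m-1}$,

$$\pi(\theta)\ge c\,\big(\sup_J\pi\big)\prod_{i=1}^{m-1}\Big(\frac{\theta-t_i}h\Big)^2,\qquad|\theta-y|\le h. \tag{6.16}$$

Rescale $J$ to $[-2,2]$ and normalize so that $\sup\pi=1$. The nonnegative solutions of $\prod_j(h-a_jD)\pi=0$ normalized in this way, with $0\le h\le1$, form a compact family of entire functions. Each has at most $k-1$ real zeros, counted with multiplicity.

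If (6.16) failed for every $c$, it would fail with $c\to0$ along a sequence converging to some $\pi_0$. The zeros of $\pi_0$ in $[-1,1]$ have even multiplicities, with a total of $2m'$ for some $m'\le m-1$. By Hurwitz's theorem, late members of the sequence have exactly $2m'$ zeros in a thin complex neighborhood of $[-1,1]$. These zeros form conjugate pairs or real double zeros $\zeta_i,\bar\zeta_i$. After division by the corresponding factors, the functions converge to a limit that is positive on $[-1,1]$. Hence

$$\pi(z)\ge c_0\prod_{i\le m'}(z-\operatorname{Re}\zeta_i)^2\qquad\text{on }[-1,1],$$

with a fixed $c_0>0$. Placing the remaining nodes at 0 gives a contradiction, and (6.16) is proved.

Thus (6.15) is at least $cB(y,h)$. Since $G_h\in\mathcal Q$, one of the two extremal measures has the required property. ∎

PROOF OF THEOREM 1. Apply Bernstein's inequality to the number of observations in an interval $I$, and the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on this number. For $t'\ge1$ they give

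$$\Pr\big\{\|\xi\|_I>C\big(\sqrt{t'P(I)/n}+t'/n\big)\big\}\le e^{-t'}. \tag{6.17}$$

First let $J=[y-h,y+h]$ with $0<h\le1$. Take $\tau=t/n$ and put

$$\Delta(I)=1+|\ln(|I|/h)|+\ln\big(1+\operatorname{dist}(y,I)/h\big).$$

Apply (6.17) with $t'=t+4\Delta(I)$ to all the intervals $I=y+2^jh[i,i+1]$, where $i$ and $j$ are integers. The exceptional probabilities sum to at most

$$Ce^{-t}\sum_j2^{-4|j|}(1+2^{-j})\le Ce^{-t}.$$

Any interval of length at most 2 is covered by two of these intervals of comparable length, and by (6.1) of comparable probability. Outside the exceptional event we therefore have $N(I)\le C\Delta(I)$ for all intervals with $0<|I|\le2$, including the random cells.

Let $x\in J\cap I_{i_0}$. Since $\ln\delta$ is Lipschitz in $s$,

$$\Delta(I_i)\le C\big(1+|i-i_0|+|\ln(\delta(x)/h)|\big).$$

Hence $\sqrt{T_0}\le C\sqrt\tau\,(1+|\ln(\delta(x)/h)|)$ in Lemma 2.

If $\delta\ge h$ throughout $J$, the first inequality in (6.9) gives $|u|\le C\sqrt{\tau\bar p(y)/h}$ on $J$. Otherwise $\delta\le3h$ throughout $J$, and the second gives

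$$\sup_{x\in J}|(\hat P-P_n)(-\infty,x]|\le C\sqrt{\tau h\bar p(y)}. \tag{6.18}$$

In both cases $\|u\|_J\le\|\xi\|_J+C\sqrt{\tau h\bar p(y)}$. Since $h\bar p(y)\le C(P(J)+\|u\|_J)$, solving for $\|u\|_J$ proves (3.1) when $|J|\le2$.

If $1\le|J|\le2$, then always $\delta\le3h$. So (6.18) holds, and its right side is at most $C(\sqrt{\tau P(J)}+\tau)$.

Now let $|J|>2$, and partition $J$ into intervals $J_j$ with lengths between 1 and 2. Choose a grid of at most $nP(J)+2$ points, including the endpoints of $J$, that divides $J$ into pieces of probability at most $1/n$. For each $J_j$ containing a grid point, put

$$\pi_j=\frac{nP(J_j)+1}{nP(J)+1},$$

and apply (6.18) on $J_j$ with $t+\ln(1/\pi_j)$ in place of $t$. We have $\sum\pi_j\le C$, $\pi_j\ln(1/\pi_j)\le1$ and $\ln(1/\pi_j)\le\sqrt{nP(J)}$.

With probability at least $1-Ce^{-t}$, the quantity $|(\hat P-P_n)(-\infty,x]|$ is therefore bounded by the right side of (3.1) at all finite grid points. It vanishes at infinite ones. Together with (6.17) for $J$, this proves (3.1) for intervals with endpoints in the grid. Monotonicity extends it to all subintervals at a cost of $2/n$. ∎

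PROOF OF THEOREM 2. Write $h=h_n(y)$. Apply Theorem 1 to $[y-h/2,y+h/2]$ with parameter $t$, and to each $J_j=[y+j,y+j+1]$ with parameter $t+|j|$. All these bounds hold together with probability at least $1-Ce^{-t}$. The proof of (3.2) uses nothing else about $\hat G$.

Since $t\le c\,np(y)$, the bound on $J_0$ and (6.1) give $\hat p(y)\asymp p(y)$.

Apply Lemma 1(i) to $\nu=\hat G-G$ on $[y-h/4,y+h/4]$, with the nodes that minimize in $B(y,h/2)$. Since $\nu^-\le G$, we have $\Gamma\le B(y,h/2)\le\sqrt{2p(y)/(nh)}$. Thus

$$|u(y)|\le C\sqrt{tp(y)/(nh)}+Ct/(nh).$$

If $t\le np(y)h$, the first term dominates. Otherwise $|u(y)|\le Cp(y)\le C\sqrt{tp(y)/(nh)}$. This proves the first inequality in (3.2).

Next, $V_{J_j}(\kappa(y-\cdot))\le C\varrho(-j)$. By (6.2),

$$|(\kappa*u)(y)|\le C\sum_j\varrho(-j)\left(\sqrt{\frac{(t+|j|)p(y+j)}n}+\frac{t+|j|}n\right)\le C\sqrt{\frac{tp(y)}n}.$$

Formula (6.3) now gives the second inequality in (3.2).

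If $n\ge16$ and $np(y)\ge1$, then $|y-\beta(y)|\le L_n$. Truncation therefore cannot increase the error, and it bounds the error by $2L_n$. Integrating the tail bound (3.2) up to $t=c\,np(y)$ gives (3.3). ∎

PROOF OF THEOREM 3. Call $\nu$ admissible if $G+\nu\ge0$ and $v=q*\nu$ satisfies $\int v^2/p\le1/(4n)$ and $|v(y)|\le p(y)$. Normalizing $\sqrt{p+v}$ at most doubles its $L^2$ distance from $\sqrt p$, so the normalization $G_1$ of $G+\nu$ belongs to $\mathcal U_n(G)$. By (6.3),

$$|\beta_1(y)-\beta(y)|\ge|\Lambda(\nu)|/(2p(y)).$$

First let $\nu$ be an atom of mass $c\sqrt{p(y)/n}$ at $y+1$ or $y-1$. It is admissible by (6.2). For one of the two positions,

$$|\Lambda(\nu)|\ge c(1+|b|)\sqrt{p(y)/n}. \tag{6.19}$$

If $8h_n(y)\le\ell_1$, we use a second perturbation. Take $h=2h_n(y)$, so that $\sqrt{p(y)/(nh)}\le B(y,h)\le Cp(y)$. With $Q$ from Lemma 3, put

$$\nu=c\,\frac{\sqrt{p(y)/(nh)}}{B(y,h)}\,(Q-G_h).$$

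This is admissible for small $c$. Since $\kappa$ is bounded, Lemma 3 and (6.3) give

$$|\Lambda(\nu)|\ge c|b|\sqrt{p(y)/(nh)}-C\sqrt{p(y)/n}. \tag{6.20}$$

The better of (6.19) and (6.20), or (6.19) alone when $8h_n(y)>\ell_1$, yields $G_1\in\mathcal U_n(G)$ with

$$(\beta_1(y)-\beta(y))^2\ge c\,r_n(y;G). \tag{6.21}$$

The laws of the sample under $G$ and $G_1$ have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. Le Cam's two-point bound proves the first assertion.

It remains to show that $r_n$ cannot grow by more than a constant factor within $\mathcal U_n(G)$. Suppose that $\int(\sqrt{p_2}-\sqrt p)^2\le4/n$. Cauchy's inequality gives $\|p_2-p\|_J\le4\sqrt{P(J)/n}+4/n$ for every interval $J$. The proof of (3.2), with $t=1$, then shows that

$$p_2(y)\asymp p(y),\qquad(\beta_2(y)-\beta(y))^2\le C\,r_n(y;G). \tag{6.22}$$

Let $G_1\in\mathcal U_n(G)$ be arbitrary. By (6.22), $p_1(y)\asymp p(y)$, so (6.21) applies at $G_1$. It gives $G_2\in\mathcal U_n(G_1)$ with $(\beta_2(y)-\beta_1(y))^2\ge c\,r_n(y;G_1)$. Both $G_1$ and $G_2$ satisfy (6.22). Hence $r_n(y;G_1)\le C\,r_n(y;G)$.

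Finally, apply (3.3) at $G_1$. When $np(y)\ge C\ln\ln n$, its last term is at most $C/(np(y))\le C\,r_n(y;G)$. This proves (3.4). ∎

PROOF OF COROLLARY 1. Here the constants may depend on $M$. We have $p\asymp q$ and $|y-\beta(y)|\le|y|+M$, and $h_n(y)=1$ for $|y|>M+1$.

The set $\{np\ge1\}$ lies in $\{|y|\le C\ln n\}$. Integrating (3.3) against $p$ over this set gives the right side of (3.5). The complement contributes at most

$$\int(L_n+|y|+M)^2\min(p(y),1/n)\,dy\le C(\ln n)^3/n.$$

For the second assertion, let $|y|\le M+1$ and $h_n(y)<h\le1$. Since $B(y,h)\le h^{k-1}G[y-h,y+h]$, we have $G[y-h,y+h]\ge c(nh^{2k-1})^{-1/2}$. By Markov's inequality and the covering assumption, the set of such $y$ has measure $O(h\min\{h^{-d},(nh^{2k-1})^{1/2}\})$. Summing over dyadic $h$ gives

$$\int_{-M-1}^{M+1}\frac{dy}{h_n(y)}=O\big(n^{d/(2k-1+2d)}\big),$$

and the result follows from (3.5). ∎
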